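# Sharp Bounds for Classical Pointer Jumping When the Wrong Player Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players can follow a path through a bipartite graph with $2n$ vertices using $k$ short messages, provided the right player speaks first. If the wrong player starts, the best known randomized protocol, due to Klauck, Nayak, Ta-Shma and Zuckerman, sends about $(n/k)\log k$ further bits, while known lower bounds account for only $\Omega(n/k)$. It is natural to ask whether the logarithm is needed.

We show that it is, and we find the leading constant. For fixed error $0<\epsilon\le 1/3$, with $k\to\infty$ and $k=o(\sqrt{n/\log n})$, the randomized complexity of the bit version of Pointer Jumping is asymptotic to $2\ln\frac1{2\epsilon}\cdot\frac{n\log k}{k}$. Under the uniform distribution it is asymptotic to $4\ln\frac1{2\epsilon}\cdot\frac{n\log\log k}{k}$. We also determine the worst-case complexity up to constant factors for all $k\le n^{0.99}$ and all errors up to $1/3$.

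Our main tool is a mixing lemma for walks on graphs about which little has been communicated. All our results concern classical protocols.

## I. Introduction

A basic phenomenon in communication complexity is that a single message can be worth a great many bits. The standard example is Pointer Jumping [1], [2]. Alice and Bob each hold $n$ pointers into the other's vertex set, and they want the parity $f_k$ of the vertex reached in $k+1$ steps from a fixed vertex of Alice. If Alice starts, $k$ messages of $\log n$ bits suffice.

If Bob starts, the players must make up a round somewhere. Nisan and Wigderson [2] do this by announcing $O(n/k)$ random pointers, one of which is likely to lie on the path. Klauck, Nayak, Ta-Shma and Zuckerman [3] show that, unless $k$ is very small, $O(\log k)$ bits of each such pointer are enough. The lower bounds [4], [5], [6] charge only a constant number of bits per pointer, and Mao, Yang and Zhang [6] conjectured that their bound $\Omega(n/k+k)$ is tight. Can the protocol of [3] be improved further? We show that, up to a constant factor, it cannot.

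### Our Results

Throughout, $n\ge2$ is a power of two and $\log$ is to base 2. Let $R^{k,B}_\epsilon$ denote public-coin complexity with $k$ messages, Bob starting, and worst-case error $\epsilon$.

**Theorem I.1.** *Let $0<\epsilon\le 1/3$ and $p=\frac2k\ln\frac1{2\epsilon}$. Then*
$$R^{k,B}_\epsilon(f_k)=(1+o(1))\;pn\log\frac1p\;\pm\;O(k\log n),$$
*where $o(1)$ tends to zero as $p\to0$, uniformly in $n,k,\epsilon$. The lower bound holds already for independent uniformly random bijections.*

The bounds of [5], [6] are proved for the uniform distribution $U$ on pairs of functions. This distribution cannot yield Theorem I.1, because a protocol can exploit vertices of large in-degree. We determine by how much.

**Theorem I.2.** *With the same conventions, and error measured under $U$,*
$$R^{k,B}_{U,\epsilon}(f_k)=(2+o(1))\;pn\log\log\frac1p\;\pm\;O(k\log n).$$

Both theorems also hold for the function $g_k$ that outputs the whole final vertex, with $p=\frac2k\ln\frac1\epsilon$, provided that in addition $\log^*n=o(k)$.

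Thus the conjecture of [6] fails whenever $k\to\infty$ and $k=o(\sqrt{n/\log n})$, even under $U$. Fischer, Oshman, Rosén and Roth [7] had refuted it for $k=n^\alpha$ with $1/2<\alpha<1$, where the term $k\log n$ dominates. Combining their bound with ours gives the following.

**Corollary I.3.** *Fix $\alpha<1$. For $1\le k\le n^\alpha$ and $0<\epsilon\le1/3$, let $q=\min\{1,\frac1k\ln\frac1\epsilon\}$. Then*
$$R^{k,B}_\epsilon(f_k)=\Theta\big(qn\log(2/q)+k\log n\big).$$
*In particular, $R^{k,B}_{1/3}(f_k)=\Theta(\frac nk\log k+k\log n)$ for $2\le k\le n^\alpha$.*

So the bound $R^{k,B}_{1/3}(g_k)=O((n/k+k)\log k)$, proved in [3] for $k\ge2\log^*n$, is optimal for all such $k\le n^\alpha$. We make no claim about the quantum complexity of $f_k$.

Section II collects the information theory we need. Section III proves the mixing lemma and bounds how often a mixed walk meets a well-predicted edge. Section IV fixes the model. Section V discusses previous work and gives the protocols and the lower bound.

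## II. Information Theory Background

### A. Densities And Kernels

All vertex sets have $n$ elements, and $\mathbf E_u$ is the uniform average over vertices. Norms and the inner product $\langle\mu,\psi\rangle=\mathbf E_u\,\mu(u)\psi(u)$ use this average. We write $\mathbf 1$ for the constant function and $1_E$ for the indicator of $E$.

The *density* of a random vertex is $n$ times its probability function. A *kernel* is a function $P(u,v)\ge0$, and it is *stochastic* if each row $P(u,\cdot)$ is a density. It acts by $(\mu P)(v)=\mathbf E_u\,\mu(u)P(u,v)$.

Let $\varphi(x)=x\ln x-x+1\ge 0$. For $0<\eta\le1$ we have
$$(x-1)^2\le 2x\,\varphi(x)\qquad(x\ge1),\tag{1}$$
$$x\le 8\eta^{-2}\varphi(x)\qquad(x\ge1+\eta),\tag{2}$$
$$xy\le\varphi(x)+e^y-1\qquad(x\ge0).\tag{3}$$
Here (1) follows from $\varphi(x)=\int_1^x\frac{x-z}{z}\,dz$, (2) follows from (1), and (3) follows by maximizing over $x$.

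For a stochastic kernel let $\Phi(P)=\mathbf E_{u,v}\,\varphi(P)=\mathbf E_{u,v}\,P\ln P$. This is the average relative entropy of a row with respect to the uniform distribution. The statistical distance of row $u$ from uniform is $\tau_P(u)=\mathbf E_v(P(u,v)-1)_+$. Pinsker's inequality gives
$$\|\tau_P\|_2^2\le\Phi(P)/2.\tag{4}$$

### B. Sets Of Maps And Their Deficiency

Let $\Omega$ be the set of all functions, or the set of all bijections, from one vertex set to another. A nonempty set $\mathcal A\subseteq\Omega$ has a stochastic kernel and a *deficiency*,
$$P_{\mathcal A}(u,v)=n\Pr_{f\in\mathcal A}[f(u)=v],\qquad d(\mathcal A)=\frac1n\ln\frac{|\Omega|}{|\mathcal A|}.$$

**Fact II.1** (Carlen, Lieb, Loss [8]). *The permanent of an $n\times n$ matrix is, in absolute value, at most $n!/n^{n/2}$ times the product of the Euclidean lengths of its rows.*

**Lemma II.2.** *Let $P=P_{\mathcal A}$ and $d=d(\mathcal A)$.*

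1. *For functions, $\Phi(P)\le d$.*
2. *For bijections, $\Phi(P)\le2d$.*
3. *For bijections and $\ln x>e$, we have $\mathbf E_{u,v}\,P\,1_{P>x}\le d/(\ln x-e)$.*

The first two items are known. We include the short proofs.

*Proof:* If $W\ge0$ is positive on $\mathcal A$, Jensen's inequality gives
$$\mathbf E_{f\in\mathcal A}\ln W(f)\le nd+\ln\mathbf E_{f\in\Omega}W(f).$$
For item 1 take $W(f)=\prod_uP(u,f(u))$, which has mean 1 on $\Omega$. For item 2 take the square root of this product, which has mean at most 1 by Fact II.1.

For item 3 let $L=\{(u,v):P(u,v)>x\}$ and $\beta=\mathbf E_{u,v}P1_L\ge x|L|/n^2$. Let $Y(f)$ count the edges of $f$ in $L$. Its mean on $\mathcal A$ is $n\beta$. A random bijection contains $j$ given edges with probability at most $(n-j)!/n!\le(e/n)^j$. Hence $W=(1+x)^Y$ satisfies
$$\mathbf E_{f\in\Omega}W\le\sum_j\frac{(x|L|)^j}{j!}\Big(\frac en\Big)^j\le \exp(en\beta).$$
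It follows that $\beta\ln x\le d+e\beta$. ∎

## III. Mixing And The Price Of Heavy Edges

Let $\delta>0$ be small. It will stand for the information communicated per vertex. Put
$$\ell=\ln\frac1\delta,\qquad\gamma=\frac1{\delta\ell^8},\qquad\eta=\ell^{-2},\qquad w=2\lceil\ell\rceil .$$
In this section and in the proof of Theorem V.3, all $o(\cdot)$ and $O(\cdot)$ terms refer to $\delta\to0$ and depend on nothing else. Note that $\ln\gamma=(1-o(1))\ell$ and $(1+\eta)^w=1+o(1)$.

### A. The Mixing Lemma

An edge of density $\gamma$ can concentrate a walk on a set of relative size nearly $\delta$. We show that this concentration disappears within $w$ steps, as long as the walk uses no denser edges.

**Lemma III.1** (Mixing lemma). *Let $Q_1,\dots,Q_w$ be stochastic kernels with $\Phi(Q_i)\le2\delta$, and let $T_i=\min\{Q_i,\gamma\}$. If $0\le\mu\le\gamma$ and $\|\mu\|_1\le1$, then at every vertex*
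$$\mu T_1\cdots T_w\le(1+o(1))\,\mathbf 1Q_w+o(1).$$

*Proof:* Let $X_i=(T_i-1)_+$, $\mu_0=\mu$ and $\mu_i=\mu_{i-1}X_i$. Since $\varphi$ increases on $[1,\infty)$, inequality (1) gives $X_i^2\le2\gamma\varphi(Q_i)$. By Cauchy–Schwarz,
$$\|\mu_i\|_2\le\rho\|\mu_{i-1}\|_2,\qquad\text{where }\rho=2\sqrt{\gamma\delta}=2\ell^{-4}.$$
Also $\|\mu\|_2\le\sqrt\gamma$, so (4) gives $\|\mu_1\|_1\le\langle\mu,\tau_{Q_1}\rangle\le\rho$. The masses $\|\mu_i\|_1$ do not increase.

Applying $\mu_{i-1}T_i\le\|\mu_{i-1}\|_1\mathbf 1+\mu_i$ repeatedly, we get
$$\mu T_1\cdots T_w\le\sum_{i=1}^{w-1}\|\mu_{i-1}\|_1\;\mathbf 1T_{i+1}\cdots T_w\;+\;\mu_{w-1}T_w.\tag{5}$$
The coefficients in the sum add up to at most $1+w\rho=1+o(1)$. The last term is at most $\gamma\|\mu_{w-1}\|_1\le\gamma^{3/2}\rho^{w-1}=o(1)$.

It remains to treat walks that start from $\mathbf 1$. By (2), $\mathbf 1T_j\le(1+\eta)\mathbf 1+z_j$ for some $z_j\ge0$ with $\|z_j\|_1\le16\delta/\eta^2$. No $T_i$ increases mass, and $T_w\le\gamma$. So for $j<w$,
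$$\mathbf 1T_j\cdots T_w\le(1+\eta)\,\mathbf 1T_{j+1}\cdots T_w+16\gamma\delta/\eta^2 .$$
Iterating gives $\mathbf 1T_j\cdots T_w\le(1+\eta)^w\big(\mathbf 1Q_w+O(\ell^{-3})\big)$ for all $j\le w$. Substituting this in (5) proves the lemma. ∎

### B. Heavy Edges

Call $(u,v)$ *heavy* for $\mathcal A$ if $P_{\mathcal A}(u,v)>\gamma/2$. Let
$$h_{\mathcal A}(u)=\mathbf E_v\,P_{\mathcal A}(u,v)\,1_{(u,v)\text{ heavy}}\in[0,1]$$
be the probability that the edge leaving $u$ is heavy. Define
$$\lambda=\lambda(\delta)=\begin{cases}\ell&\text{for bijections,}\\2\ln\ell&\text{for functions.}\end{cases}$$

Let $\Delta$ be the least integer with $\Delta!\ge\ell^2/\delta$, so that $\Delta=(1+o(1))\ell/\ln\ell$. A map is *admissible* if it sends at most $\delta n/\ell$ points to vertices of in-degree greater than $\Delta$. Every bijection is admissible. A random function sends a given point to such a vertex with probability at most $\binom n\Delta n^{-\Delta}\le\delta/\ell^2$. By Markov's inequality, it is admissible with probability at least $1-1/\ell$.

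The value $(\mathbf 1P_{\mathcal A})(v)$ is the expected in-degree of $v$. Information can be spent on finding vertices that are likely to be entered, or on predicting the edges that leave them. The next lemma accounts for both uses.

**Lemma III.2.** *The deficiency of each set of admissible maps can be split into nonnegative parts, $d=d^{\rm in}+d^{\rm out}$, so that the following holds. Let $\mathcal A$ and $\mathcal B$ be sets of admissible maps in opposite directions, each of deficiency at most $\delta$. Then $\|h_{\mathcal B}\|_1=O(\delta/\ell)$ and*
$$\langle\mathbf 1P_{\mathcal A},h_{\mathcal B}\rangle\le\frac{d^{\rm in}(\mathcal A)+d^{\rm out}(\mathcal B)+o(\delta)}{\lambda}.$$

*Proof:* For bijections $\mathbf 1P_{\mathcal A}=\mathbf 1$. Take $d^{\rm in}=0$ and apply item 3 of Lemma II.2.

For functions, let $d^{\rm out}$ be the contribution of the heavy edges to $\Phi$. By item 1 of Lemma II.2, $d^{\rm in}=d-d^{\rm out}$ is at least the contribution of the other edges. Since $\varphi(x)\ge x(\ln x-1)$,
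$$\|h_{\mathcal B}\|_1\le(1+o(1))\,d^{\rm out}(\mathcal B)/\ell,$$
and likewise for $\mathcal A$. We bound the inner product in two ways.

First, every map in $\mathcal A$ is admissible and $h_{\mathcal B}\le1$, so
$$\langle\mathbf 1P_{\mathcal A},h_{\mathcal B}\rangle\le\Delta\|h_{\mathcal B}\|_1+\frac\delta\ell\le\frac{d^{\rm out}(\mathcal B)+o(\delta)}{\ln\ell}.$$

Second, let $\sigma=\ln(\ell/\ln\ell)$. By (3) and convexity of the exponential,
$$\sigma P_{\mathcal A}(u,v)h_{\mathcal B}(v)\le\varphi(P_{\mathcal A}(u,v))+e^\sigma h_{\mathcal B}(v).$$
Apply this to the edges that are not heavy for $\mathcal A$. The heavy ones contribute at most $\|h_{\mathcal A}\|_1$ to the inner product. Hence
$$\langle\mathbf 1P_{\mathcal A},h_{\mathcal B}\rangle\le\frac{d^{\rm in}(\mathcal A)+e^\sigma\|h_{\mathcal B}\|_1}{\sigma}+\|h_{\mathcal A}\|_1\le\frac{d^{\rm in}(\mathcal A)+o(\delta)}{\ln\ell}.$$
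The average of the two bounds is the claim. ∎

## IV. The Communication Complexity Model

We use the usual protocol-tree model. The players alternate in sending messages $M_1,\dots,M_k$, with Bob sending the odd-numbered ones. The receiver of $M_k$ announces the output, which is not charged. Messages are self-delimiting and may be empty. Their lengths may depend on the run, as they do in the classical protocol of [3].

The cost is the worst-case total number of bits, so a deterministic protocol of cost $C$ has at most $2^C$ transcripts. Coins are public. When the error is measured under an input distribution, the coins can be fixed by averaging. Distributional lower bounds for deterministic protocols therefore apply to $R^{k,B}_\epsilon$. They also apply to protocols with $k-1$ messages and Alice starting, since $M_1$ may be empty.

## V. The Pointer Jumping Function

**Definition V.1.** Let $V_A,V_B$ be disjoint copies of $\{0,1\}^{\log n}$, and fix $v_0\in V_A$. Alice holds $f_A:V_A\to V_B$ and Bob holds $f_B:V_B\to V_A$. Let $v_t=f_A(v_{t-1})$ for odd $t$ and $v_t=f_B(v_{t-1})$ for even $t$. Then $g_k(f_A,f_B)=v_{k+1}$, and $f_k(f_A,f_B)$ is the parity of $v_{k+1}$.

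We relabel the vertices so that the parity is the first bit of the label.

### A. Previous Work

Nisan and Wigderson [2] proved the upper bound $O((n/k+k)\log n)$ and the lower bound $\Omega(n/k^2-k\log n)$. The main term of the lower bound was raised to $n/k$ by Klauck [4], and under $U$ by Yehudayoff [5]. Mao, Yang and Zhang [6] removed the subtracted term under $U$. To our knowledge no bound $\omega(n/k)$ was known for $f_k$ with constant error and $k=o(\sqrt{n/\log n})$.

For constant $k$, the complexity of $g_k$ is $n$ times an iterated logarithm of $n$ [9], [10]. The protocols in those papers send longer and longer prefixes of fewer and fewer pointers. Klauck *et al.* [3] combined this idea with the sampling of [2] to get
$$R^{k,B}_\epsilon(g_k)=O\Big(k\log n+\frac nk\log\frac1\epsilon\cdot\big(\log^{(\lceil k/2\rceil)}n+\log k\big)\Big).$$

Our worst-case protocol is theirs with tuned parameters. Our protocol for $U$ adds the use of in-degrees. In the lower bound we reveal the path one vertex per round, as in [2], [5]. The idea of bounding only upward deviations from uniform, which avoids a square-root loss, is Yehudayoff's [5]. The new ingredients are the lemmas of Section III and the separation of recent information from old information.

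### B. The Upper Bounds

In both protocols, message $t\ge2$ contains $v_{t-1}$. The receiver of message $t$ therefore knows $v_0,\dots,v_t$. We say there is a *$b$-bit hint at time $t$* if this player also knows the first $\min\{b,\log n\}$ bits of $v_{t+1}$.

**Lemma V.2** (based on [3], [9], [10]). *Let $b\ge1$. Once a $b$-bit hint occurs, the players can maintain a hint at all later times, at a total cost of $O(bn2^{-b}+k\log n)$ bits. After $O(\log^*n)$ further messages the hint is a whole vertex.*

*Proof:* Let $b_0=b$, $b_1=8b$ and $b_{i+1}=2^{b_i/2}$ for $i\ge1$. A player who holds a $b_i$-bit hint at time $t$ adds three things to message $t+1$: a flag, the hint, and the $b_{i+1}$-bit prefix of the pointer at every vertex consistent with the hint. The receiver computes $v_{t+1}$ from $v_t$, looks it up, and obtains a $b_{i+1}$-bit hint.

The table costs at most $n2^{-b_i}b_{i+1}$ bits while $b_i<\log n$, and $\log n$ bits afterwards. Finally,
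$$\sum_i2^{-b_i}b_{i+1}=8b2^{-b}+\sum_{i\ge1}2^{-b_i/2}=O(b2^{-b}),$$
and $b_i\ge\log n$ for some $i=O(\log^*n)$. ∎

*Proof (Of the upper bounds in Theorems I.1 and I.2):* Note that $e^{-pk/2}\le2/3$, so $k\to\infty$ as $p\to0$. Put
$$b=\Big\lceil\log\frac1p+\log\log\frac1p\Big\rceil.$$
The players apply Lemma V.2 to the first hint that occurs, at a cost of $O(pn+k\log n)$. A hint by time $k'$ then determines the answer. Here $k'=k$ for $f_k$, and $k'=k-O(\log^*n)=(1-o(1))k$ for $g_k$. If $v_0,\dots,v_k$ are not distinct, the last receiver knows $v_{k+1}$ by periodicity.

Call a run *unlucky* if these vertices are distinct and there is no hint by time $k'$. In an unlucky run the output is a random guess. For either function, the error is at most $\epsilon$ if runs are unlucky with probability at most $e^{-pk/2}$.

Fix an arbitrary $\xi\in(0,1)$ and let $p'=(1+\xi)p$. For small $p$,
$$(1-p')^{\lfloor k'/2\rfloor}\le e^{-(1+\xi/2)pk/2}\le(2/3)^{\xi/2}e^{-pk/2}.\tag{6}$$

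*Worst-case inputs.* The public coins choose a uniformly random set $Z\subseteq V_B$ of size $\lceil p'n\rceil$. In $M_1$, Bob sends the $b$-bit prefix of $f_B(v)$ for every $v\in Z$. There is a hint at each odd time $t$ with $v_t\in Z$. So (6) bounds the probability of an unlucky run. The cost is $(1+o(1))p'n\log\frac1p+O(k\log n)$.

*Uniform inputs.* If $pn\log\frac1p\le k\log n$, the previous protocol costs $O(k\log n)$ and we are done. Otherwise $n/k\ge1/(p\log\frac1p)\to\infty$.

Let $D=\lfloor\ln\frac1p/\ln\ln\frac1p\rfloor$, so that $D^D\le1/p$ and $pn/D\to\infty$. A vertex has in-degree at least $D$ under $f_B$ with probability at least
$$\binom nDn^{-D}(1-1/n)^{n-D}\ge D^{-D}/e\ge p/e.$$
Bin loads are negatively associated, so the Chernoff bound applies to the number of such vertices [11]. This number is at least $pn/2e$, except with probability $e^{-pn/8e}=o(e^{-pk/2})$.

In $M_1$, Bob names a set $Z\subseteq V_A$ of $\lceil p'n/D\rceil\le pn/2e$ vertices of largest in-degree. This takes at most $|Z|\log(eD/p)+1$ bits. In $M_2$, Alice sends the $b$-bit prefix of $f_A(u)$ for every $u\in Z$. Together these cost at most
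$$(2+o(1))\,|Z|\log\frac1p=(2+o(1))\,p'n\log\log\frac1p.$$

There is a hint at each even time $t\ge2$ with $v_{t-1}\in f_B^{-1}(Z)$. Fix $f_B$ outside the exceptional event, so that $|f_B^{-1}(Z)|\ge p'n$. Until the path repeats a vertex, $v_1,v_3,\dots$ are independent and uniform, so (6) applies again. The slack in (6) absorbs the exceptional event.

Since $\xi$ was arbitrary, both upper bounds follow. ∎

### C. A Lower Bound On The Distributional Complexity

The players can catch up only if the path uses an edge that the transcript predicts unusually well. We distinguish recent predictions from old ones. Recent predictions can be aimed at the current position of the path, but each bit is recent for only $w$ rounds. Old predictions are available throughout, but the mixing lemma shows that they cannot be aimed. The path therefore meets them only at the rate allowed by Lemma III.2.

**Theorem V.3.** *Consider a deterministic protocol with $k$ messages, Bob starting, and cost $C$. Suppose that $C\ln2+2k\ln n\le\delta n$. Let the inputs be independent uniform bijections, or independent uniform functions, with the corresponding $\lambda=\lambda(\delta)$. Then, as $\delta\to0$, the error probability is at least*
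$$(\kappa-o(1))\exp\Big(-(1+o(1))\frac{k\delta}{2\lambda}\Big),$$
*where $\kappa=1/2$ for $f_k$ and $\kappa=1$ for $g_k$.*

We first deduce the main theorems.

*Proof (Of the lower bounds in Theorems I.1 and I.2):* Fix $\xi\in(0,1)$ and put $\delta=(1-\xi)p\lambda(p)$. As $p\to0$ we have $\delta\to0$ and $\lambda(\delta)=(1+o(1))\lambda(p)$. If $C\ln2+2k\ln n\le\delta n$, the error is at least
$$(\kappa-o(1))\,e^{-(1-\xi+o(1))pk/2}.$$
Since $pk/2\ge\ln\frac32$, this exceeds $\kappa e^{-pk/2}=\epsilon$ for small $p$. Therefore
$$C\ge(1-\xi)\,pn\,\lambda(p)/\ln2-2k\log n.$$
Finally, $\lambda(p)/\ln2$ equals $\log\frac1p$ for bijections and $(2+o(1))\log\log\frac1p$ for functions. ∎

*Proof (Of Theorem V.3):* We condition both inputs on being admissible. This loses a factor of at most $(1-1/\ell)^2$ in the bound. Note that the hypothesis implies $n\ge1/\delta$.

*Histories.* Let $M_{k+1}$ be the output, and define
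$$H_t=(M_1,v_1,M_2,\dots,v_{t-1},M_t)\qquad(1\le t\le k+1).$$
Let $H_t$ be empty for $t\le0$. Call Bob the *speaker* at odd times and Alice the speaker at even times.

The history $H_t$ is determined by $H_{t-1}$ and the input of the speaker at time $t$. So given $H_t$, the inputs are uniform on a rectangle. Let $\mathcal A_t$ be the speaker's side of it. The other side is then $\mathcal A_{t-1}$.

Write $P_t,d_t,d_t^{\rm in},d_t^{\rm out},h_t$ for the quantities attached to $\mathcal A_t$, and let $\Phi_t=\Phi(P_t)\le2d_t$. For $t\le0$ we have $P_t\equiv1$, because admissibility is invariant under renaming the target vertices. The rectangle property gives
$$\text{given }H_t,\ \text{the vertex }v_t\text{ has density }P_{t-1}(v_{t-1},\cdot),\tag{7}$$
$$\mathbf E[P_t\mid H_{t-j}]=P_{t-j}\quad\text{for even }j\ge0.\tag{8}$$

For $t\le k$, let $G_t$ be the event $d_t+d_{t-1}\le\delta$. Rectangles only shrink, so $G_t\subseteq G_{t-1}$. The history $H_k$ takes at most $2^Cn^{k-1}$ values. Each value that violates $G_k$ has probability at most $4e^{-\delta n}$. Thus $\Pr[\neg G_k]\le n^{-k}$.

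*Hits.* Call an edge $(u,v)$ *fresh at time $t$* if
$$P_t(u,v)>(1+\eta)P_{t-j}(u,v)\quad\text{for some }j\in\{2,4,\dots,w\}.$$
Call it *exposed at time $t$* if it is fresh or $P_t(u,v)>\gamma$. For $1\le t<k$, there is a *hit at time $t$* if $G_t$ holds and $(v_t,v_{t+1})$ is exposed at time $t$.

For $t\le k$, let $N_t$ be the event that there is no hit before time $t$. It is determined by $H_t$ and $v_t$, and hence by $H_{t+1}$. Put
$$s_t=\Pr[N_t],\qquad I_t=1_{N_t\cap G_t},\qquad J_t=1_{N_{t-1}\cap G_t}.$$
Then $s_t=1$ for $t\le1$. The variable $J_t$ is determined by $H_t$ and does not increase with $t$.

Let $1\le t\le k$, and let $\psi\ge0$ be a function on vertices that is determined by $H_t$. If $I_t=1$, then $J_t=1$ and $P_{t-1}(v_{t-1},v_t)\le\gamma$. So (7) gives
$$\mathbf E[I_t\,\psi(v_t)]\le\mathbf E\big[J_t\,\langle\min\{P_{t-1}(v_{t-1},\cdot),\gamma\},\psi\rangle\big]\le\gamma\,\mathbf E[J_t\|\psi\|_1].\tag{9}$$

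The central estimate is the following. We defer its proof to Section V-D.

**Lemma V.4.** *Let $m=\lceil1/\delta\rceil$. There is $\theta=(1+o(1))/(2\lambda)$ such that $s_a-s_{a'}\le\theta\,s_{a-w-1}$ whenever $1\le a\le a'\le\min\{a+m,k\}$.*

*The probability of no hit.* Put $y_j=s_{\min\{1+jm,k\}}$, so that $y_{-1}=y_0=1$. Since $m\ge w+1$, the lemma gives $y_j-y_{j+1}\le\theta y_{j-1}$ for $j\ge0$.

Let $\theta'=\theta(1+4\theta)$. For small $\delta$ we have $\theta/(1-\theta')\le\theta'$, so induction gives $y_{j+1}\ge(1-\theta')y_j$ for all $j$. Hence $s_k\ge(1-\theta')s_{k-1}$, and
$$s_k\ge(1-\theta')^{k\delta+1}\ge(1-o(1))\exp\Big(-(1+o(1))\frac{k\delta}{2\lambda}\Big).\tag{10}$$
In particular $s_k\ge2^{-k}$, so $n^{-k}=o(s_k)$.

*The output.* Let $\tau=\tau_{P_k}$. The history $H_{k+1}$ fixes both the output and $I_k$. By (7), the conditional error probability given $H_{k+1}$ is at least $\kappa-1/n-\tau(v_k)$.

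By (9) and (4), $\mathbf E[I_k\tau(v_k)^2]\le\gamma\delta s_{k-1}$. By Cauchy–Schwarz,
$$\mathbf E[I_k\tau(v_k)]\le\sqrt{\gamma\delta\, s_ks_{k-1}}=o(s_k).$$
The error probability is therefore at least
$$(\kappa-1/n)(s_k-n^{-k})-o(s_k)=(\kappa-o(1))s_k,$$
and (10) finishes the proof. ∎

### D. The Key Lemmas

Let $\nu_t(u)=\mathbf E_v\,P_t(u,v)\,1_{(u,v)\text{ fresh at time }t}$. An edge that is exposed but not fresh satisfies $\gamma<P_t\le(1+\eta)P_{t-w}$, so it is heavy for $\mathcal A_{t-w}$. Conditioning on $H_{t+1}$ and using (7), we get for $1\le t<k$
$$s_t-s_{t+1}\le\mathbf E[I_t\,\nu_t(v_t)]+(1+\eta)\,\mathbf E[I_t\,h_{t-w}(v_t)].\tag{11}$$
The next two lemmas bound the two terms.

**Lemma V.5** (Recent information). *For $1\le a\le k$,*
$$\sum_{t=a}^k\mathbf E[I_t\,\nu_t(v_t)]\le O(\ell^{-2})\,s_{a-w-1}.$$

**Lemma V.6** (Old information). *For $1\le t\le k$ and $r=t-w$,*
$$\mathbf E[I_t\,h_r(v_t)]\le\frac1\lambda\,\mathbf E\big[J_r\,(d^{\rm in}_{r-1}+d^{\rm out}_r+o(\delta))\big].$$

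*Proof (Of Lemma V.4):* Sum (11) over $a\le t<a'$. By Lemma V.5, the first terms contribute $O(\ell^{-2})s_{a-w-1}=o(1/\lambda)\,s_{a-w-1}$.

For the second terms we apply Lemma V.6 and consider a single run. The indices $r=t-w$ with $J_r=1$ form an interval $r_0,\dots,r_1$ of at most $m$ elements. This interval is empty unless $N_{a-w-1}$ holds. If it is nonempty, then $d_r+d_{r-1}\le\delta$ for all $r\le r_1$, and so
$$\sum_{r=r_0}^{r_1}(d^{\rm in}_{r-1}+d^{\rm out}_r)\le\sum_{r=r_0-1}^{r_1}d_r\le\frac{(m+2)\delta}2=\frac12+o(1).$$
The error terms add up to $m\cdot o(\delta)=o(1)$. So the second terms contribute at most $(1+o(1))s_{a-w-1}/(2\lambda)$. ∎

It remains to prove the two lemmas.

*Proof (Of Lemma V.5):* Let $r=a-w$. By (9), the sum is at most
$$\gamma\,\mathbf E\Big[J_r\sum_{t=a}^k\|\nu_t\|_1\Big].$$
Fix a value of $H_r$ with $J_r=1$, and write $\mathbf E'$ for expectation given this value.

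The kernel $P_t$ vanishes wherever $P_{t-j}$ does. Applying (2) to the ratio $P_t/P_{t-j}$, and using that both kernels are stochastic, gives
$$\|\nu_t\|_1\le\frac8{\eta^2}\sum_{j\in\{2,4,\dots,w\}}\mathbf E_{u,v}\,P_t\ln\frac{P_t}{P_{t-j}}.$$
Since $t-j\ge r$, equation (8) shows that term $j$ has conditional expectation $\mathbf E'[\Phi_t-\Phi_{t-j}]$. The sum over $t$ telescopes:
$$\sum_{t=a}^k\mathbf E'[\Phi_t-\Phi_{t-j}]\le\sum_{t=k-j+1}^k\mathbf E'\Phi_t\le2j\,\mathbf E'[d_k+d_{k-1}].$$

Now $\mathbf E'[d_k+d_{k-1}]$ exceeds $d_r+d_{r-1}\le\delta$ by exactly $1/n$ times the entropy, in nats, of $H_k$ given the fixed value of $H_r$. This entropy is at most $\ln(2^Cn^{k-1})\le\delta n$. So $\mathbf E'[d_k+d_{k-1}]\le2\delta$, and
$$\mathbf E'\sum_{t=a}^k\|\nu_t\|_1\le16w^2\delta/\eta^2.$$
The lemma follows because $\gamma\delta w^2/\eta^2=O(\ell^{-2})$ and $\mathbf EJ_r\le s_{r-1}$. ∎

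*Proof (Of Lemma V.6):* If $r\le0$ then $h_r=0$, so assume $r\ge1$. We compare the true path with a Markov chain whose kernels are frozen at time $r$.

For $r\le i<t$, let $i^*\in\{r-1,r\}$ have the parity of $i$, and put $T_i=\min\{P_{i^*},\gamma\}$. Define
$$\psi_t=h_r,\qquad\psi_i(u)=\mathbf E_v\,T_i(u,v)\,\psi_{i+1}(v).$$
All these functions are determined by $H_r$.

If $I_{i+1}=1$, then $I_i=1$ and the edge $(v_i,v_{i+1})$ is not exposed at time $i$. Since $i-i^*\le w$, this edge satisfies $P_i\le(1+\eta)T_i$. Conditioning on $H_{i+1}$ and using (7),
$$\mathbf E[I_{i+1}\psi_{i+1}(v_{i+1})]\le(1+\eta)\,\mathbf E[I_i\psi_i(v_i)].$$
Apply this $w$ times, and then apply the first inequality of (9) at time $r$. With $\mu=\min\{P_{r-1}(v_{r-1},\cdot),\gamma\}$, we obtain
$$\mathbf E[I_th_r(v_t)]\le(1+\eta)^w\,\mathbf E\big[J_r\,\langle\mu T_r\cdots T_{t-1},h_r\rangle\big].$$

When $J_r=1$, both $\mathcal A_{r-1}$ and $\mathcal A_r$ have deficiency at most $\delta$, so Lemmas III.1 and III.2 apply. As $w$ is even, the last kernel $T_{t-1}$ is the truncation of $P_{r-1}$. Hence the inner product is at most
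$$(1+o(1))\langle\mathbf 1P_{r-1},h_r\rangle+o(1)\|h_r\|_1\le\frac{d^{\rm in}_{r-1}+d^{\rm out}_r+o(\delta)}\lambda .$$
The factor $(1+\eta)^w=1+o(1)$ is absorbed in the term $o(\delta)$. ∎

### E. Beyond The Asymptotic Regime

To cover bounded $k$, very small errors and large $k$, we use one further result.

**Fact V.7** (Fischer *et al.* [7, Theorem 3]). *There is a constant $\epsilon_0>0$ such that, for $k<n$, every public-coin protocol for $f_k$ with error $\epsilon_0$ sends $\Omega(k\log(n/k))$ bits, whatever its number of messages.*

*Proof (Of Corollary I.3):* A constant number of repetitions reduces the error from $1/3$ to $\epsilon_0$. So Fact V.7 gives $R^{k,B}_\epsilon(f_k)=\Omega(k\log n)$ for $k\le n^\alpha$. It therefore suffices to prove the claim up to an additive $O(k\log n)$.

Choose a constant $p_0\in(0,1/2)$ such that the $o(1)$ in Theorem I.1 is at most $1/2$ in absolute value for $p\le p_0$. If $p\le p_0$, then $p=\Theta(q)$ and that theorem gives the claim.

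If $p>p_0$, then $q=\Theta(1)$. For the upper bound, the players follow the path, and the sender of $M_k$ appends the parities of all $n$ of his or her pointers. For the lower bound there are two cases.

- If $k\ge\frac2{p_0}\ln\frac32$, increase $\epsilon$ until $p=p_0$. The new error is at most $1/3$, and Theorem I.1 gives $\Omega(n)-O(k\log n)$.
- Otherwise $k$ is bounded by a constant. Theorem V.3 with a sufficiently small constant $\delta$ then shows that error $1/3$ requires $C\ln2+2k\ln n>\delta n$. ∎
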